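# A SHORT PROOF OF THE EXACT MINIMAX ASYMPTOTICS FOR AN INFINITELY SMOOTH DENSITY UNDER RANDOM CENSORSHIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belitser and Levit (2001) found the sharp constant in the local minimax risk for pointwise estimation of an infinitely smooth density from censored data. We give a short, self-contained proof of their theorem. Its main step is an elementary finite-sample bound for the jumps of the Kaplan-Meier estimator, obtained by conditioning on the lifetimes. The proof applies to their estimator unchanged and gives its risk uniformly over the whole class.

*Key words and phrases:* Exchangeability, inverse probability weighting, Kaplan-Meier jumps, local minimax risk, sinc kernel.

## 1. Introduction and some definitions

Let $T_1,\dots,T_n$ be a sample of lifetimes from a distribution function $F$ on the real line with density $f$. Let $C_1,\dots,C_n$ be an independent sample of censoring times from a distribution function $G$. Only $Z_i=\min(T_i,C_i)$ and $\Delta_i=I\{T_i\le C_i\}$ are recorded. From these data we wish to recover $f(x)$ at a fixed point $x$, without knowing $G$.

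For a set $V$ of densities, the *maximal risk* of an estimator $\check f_n$ and the *minimax risk* are
$$R_n(\check f_n,V)=\sup_{f\in V}E_f(\check f_n-f(x))^2,\qquad r_n(V)=\inf_{\check f_n}R_n(\check f_n,V).$$
We call $\check f_n$ *efficient* on $V$ if their ratio tends to one.

The sharp asymptotics of $r_n(V)$ for small neighbourhoods $V$ of an analytic density are due to Golubev and Levit (1996) for complete data and to Belitser (1998), who used martingale methods, for censored data. Belitser and Levit (2001), cited below as BL, solved the censored problem for a wider class of infinitely smooth densities. Theirs is the only earlier proof of that result known to us. Its upper bound rests on the strong representation of the Kaplan-Meier estimator, with moment bounds for the remainder, of Lo *et al.* (1989). This is followed by an exact covariance calculation and by a bias estimate that uses saddle point asymptotics.

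The proof in this paper needs none of these tools, and no counting process or empirical process theory. It differs from that of BL in three ways.

1. A sinc kernel with cut-off $a$ has squared $L_2$ norm of order $a$, but local $L_1$ norm only of order $\log a$. We can therefore replace each Kaplan-Meier jump by $\Delta_i/\{n(1-G(Z_i-))\}$ and add up the errors by the triangle inequality. The error in one jump is controlled by a one-step recursion (Lemma 3.1).
2. In the bias, we move the trimming factor from the kernel to the density. The bias is then the tail of a Fourier integral.
3. The lower bound uses the untrimmed sinc kernel, and needs only estimates already made for the upper bound.

Several ingredients are borrowed. The estimator, the multiplicative perturbation combined with the van Trees inequality, and the argument for (3.4) below come from BL. Weighting the uncensored observations, and comparing Kaplan-Meier kernel estimators with such weighted sums, are old ideas: see Blum and Susarla (1980), Mielniczuk (1986), Diehl and Stute (1988) and Satten and Datta (2001). The closest relative of Lemma 3.1 that we know is Mauro's (1985) combinatorial inequality for the first moment of a Kaplan-Meier integral. Other finite-sample inequalities are given by Yang (1992) and Goldberg (2019). We have not seen Lemmas 3.1 and 3.2 elsewhere.

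## 2. Main results

Write $\hat f(t)=\int e^{ity}f(y)dy$, $\bar F=1-F$, $\bar G=1-G$ and $\tau_G=\inf\{y:G(y)=1\}$.

DEFINITION 2.1. Fix $P,\delta>0$ and $0<r<1$, and put
$$\|f\|^2=\frac1{2\pi}\int e^{2\delta|t|^r}|\hat f(t)|^2dt .$$
The class $\mathcal F_\delta$ consists of the probability densities with $\|f\|^2<P$, taken in their continuous versions. A *neighbourhood* is a nonempty subset of $\mathcal F_\delta$ that is open for the metric $\|f-g\|+\int|f-g|$.

*Remark 2.1.* BL allow a range of topologies, of which this is the strongest. Each of their neighbourhoods is thus a neighbourhood in our sense.

Let $x<\tau_G$. Fix $b,\beta>0$ and $m\ge0$ with $x+b<\tau_G$ and $\beta/(\beta+1)>r$. Set
$$q(y)=\exp\{b^{-2\beta}-(b^2-y^2)^{-\beta}\}\quad\text{for }|y|<b,\qquad q(y)=0\quad\text{otherwise},$$
$$s_a(y)=\frac{\sin ay}{\pi y}=\frac1{2\pi}\int_{-a}^ae^{-ity}dt,\qquad a_n=\Big(\frac{\log n+m\log\log n}{2\delta}\Big)^{1/r}.$$
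Then $0\le q\le q(0)=1$. The estimator of BL is
$$\tilde f_n=\int\phi_n(x-y)\,d\tilde F_n(y),\qquad \phi_n=q\,s_{a_n},\tag{2.1}$$
where
$$\tilde F_n(y)=1-\prod_{i:Z_{(i)}<y}\Big(\frac{n-i}{n-i+1}\Big)^{\Delta_{(i)}}$$
is the Kaplan-Meier estimator. Here $\Delta_{(i)}$ is the indicator attached to the order statistic $Z_{(i)}$, and $0^0=1$. Finally, let
$$\sigma^2(f)=\frac{f(x)}{(2\delta)^{1/r}\pi\bar G(x)} .$$

THEOREM 2.1. *Let $x<\tau_G$ be a continuity point of $G$. Then the estimator (2.1) satisfies*
$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F_\delta}\big|\,n(\log n)^{-1/r}E_f(\tilde f_n-f(x))^2-\sigma^2(f)\big|=0 .$$

THEOREM 2.2. *Let $x$ be a continuity point of $G$. Then every neighbourhood $V$ satisfies*
$$\liminf_{n\to\infty}n(\log n)^{-1/r}r_n(V)\ge\sup_{f\in V}\sigma^2(f).$$
*If $\bar G(x)=0$, we read $\sigma^2(f)$ as $\infty$ when $f(x)>0$ and as $0$ otherwise.*

For $x<\tau_G$ the supremum on the right is finite, by (3.3) below. It is also positive, because a member of $V$ stays in $V$ when mixed with a small proportion of a normal density. The two theorems therefore give the following.

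COROLLARY 2.1. *Let $x<\tau_G$ be a continuity point of $G$. On every neighbourhood $V$, including $V=\mathcal F_\delta$, the estimator $\tilde f_n$ is efficient and*
$$\lim_{n\to\infty}n(\log n)^{-1/r}r_n(V)=\sup_{f\in V}\sigma^2(f).$$

*Remark 2.2.* These statements contain Theorems 2.1, 2.2 and Corollary 2.1 of BL. Their upper bound is stated for small neighbourhoods of a density $f_0$ with $x<\tau_{F_0}$, and for $m/2>1/r-1$. Its proof also takes $x+b<\tau_{F_0}$, or else lets $b$ decrease with $n$. We need none of these restrictions.

*Remark 2.3.* Continuity of $G$ at $x$ does not appear in the statement of BL's lower bound, but their proof uses it. It cannot be dropped; see Remark 5.1.

## 3. Auxiliary results

If $B$ is binomial with parameters $u\ge0$ and $\lambda\in(0,1]$, then
$$E\frac1{B+1}=\int_0^1(1-\lambda+\lambda v)^u\,dv\le\frac1{(u+1)\lambda}.\tag{3.1}$$

In the first lemma we condition on the lifetimes and number the individuals so that the lifetimes are $t_1<\dots<t_n$. The censoring times remain independent with law $G$. Put
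$$k_j=n-j+1,\qquad p_j=\bar G(t_j-),\qquad Y_j=\#\{i\ge j:C_i\ge t_j\}.$$
Thus $Y_j$ is the number at risk at $t_j$. Since $F$ is continuous, almost surely no lifetime is tied with another lifetime or with a censoring time. Hence $d\tilde F_n$ is carried by the $t_j$, and its mass at $t_j$ is
$$W_j=\frac{\Delta_j}{Y_j}\prod_{i<j}\Big(1-\frac{\Delta_i}{Y_i}\Big),\qquad\text{with }0/0=0 .$$

LEMMA 3.1. *Conditionally on the lifetimes, for each $j$ with $p_j>0$,*
$$E\Big(W_j-\frac{\Delta_j}{np_j}\Big)^2\le\frac8{k_j(np_j)^2}.$$

PROOF. Let $h_j=\Delta_j/Y_j$ if $Y_j>0$ and $h_j=1/k_j$ if $Y_j=0$. Let $S_j=\prod_{i<j}(1-h_i)$. If $\Delta_j=1$, then $Y_1,\dots,Y_j$ are all positive, so $W_j=\Delta_jS_j/Y_j$.

The pair $(S_j,Y_j)$ is unchanged when $C_j,\dots,C_n$ are permuted, and exactly $Y_j$ of these $k_j$ variables are at least $t_j$. Therefore
$$E(\Delta_j\mid S_j,Y_j)=Y_j/k_j,\qquad E(h_j\mid S_j,Y_j)=1/k_j .\tag{3.2}$$
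In particular, $ES_j=\prod_{i<j}(1-1/k_i)=k_j/n$.

Next consider $A_j=E\{S_j^2/(Y_j+1)\}$. Given $\min(C_i,t_j)$ for all $i$, the variable $S_{j+1}$ is known and $Y_{j+1}$ is binomial with parameters $Y_j-\Delta_j$ and $p_{j+1}/p_j$. Moreover,
$$\frac{1-h_j}{Y_j-\Delta_j+1}\le\frac1{Y_j+1}.$$
This is clear if $\Delta_j=0$, and it says $Y_j^2-1\le Y_j^2$ if $\Delta_j=1$. So (3.1) and (3.2) give, as long as $p_{j+1}>0$,
$$p_{j+1}A_{j+1}\le p_jE\frac{S_j^2(1-h_j)^2}{Y_j-\Delta_j+1}\le p_jE\frac{S_j^2(1-h_j)}{Y_j+1}=\Big(1-\frac1{k_j}\Big)p_jA_j .$$
By (3.1), $p_1A_1\le1/n$, and hence $p_jA_j\le k_j/n^2$.

With $c=1/(np_j)$, this says $A_j\le ck_j/n$. Expanding the square, we get
$$E\frac{(S_j-c(Y_j+1))^2}{Y_j+1}=A_j-\frac{2ck_j}{n}+c^2(k_jp_j+1)\le c^2 .$$
By the triangle inequality in $L_2$, it follows that $E\{(S_j-cY_j)^2/(Y_j+1)\}\le4c^2$. Using (3.2) once more,
$$E(W_j-c\Delta_j)^2=\frac1{k_j}E\Big[\frac{(S_j-cY_j)^2}{Y_j};\,Y_j\ge1\Big]\le\frac2{k_j}E\frac{(S_j-cY_j)^2}{Y_j+1}\le\frac{8c^2}{k_j}.\qquad\square$$

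We now return to the original numbering and to unconditional expectations. For a bounded Borel function $\varphi$, define
$$U_n(\varphi)=\frac1n\sum_{i=1}^n\frac{\Delta_i\varphi(Z_i)}{\bar G(Z_i-)},\qquad J_F(\varphi)=\int|\varphi|\,\bar F^{-1/2}dF .$$
Note that $\int|\varphi|dF\le J_F(\varphi)$ and $J_F(1)=2$.

LEMMA 3.2. *Suppose that $\bar G(y-)\ge p>0$ wherever $\varphi(y)\ne0$. Then, for $n\ge2$,*
$$E\Big(\int\varphi\,d\tilde F_n-U_n(\varphi)\Big)^2\le\frac8{np^2}\Big(J_F(\varphi)^2+\frac{1+\log n}{n}\sup\varphi^2\Big).$$

PROOF. Let $K_i=\#\{l:T_l\ge T_i\}$. Apply Lemma 3.1 and the triangle inequality in $L_2$, both conditionally on the lifetimes. This bounds the left-hand side by
$$\frac8{n^2p^2}\,E\Big(\sum_{i=1}^n\frac{|\varphi(T_i)|}{\sqrt{K_i}}\Big)^2 .$$
Expand the square. The $K_i$ are a permutation of $1,\dots,n$, so the diagonal terms add up to at most $(1+\log n)\sup\varphi^2$.

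Given $T_1$ and $T_2$, for $i=1,2$ the variable $K_i-1$ is at least $\#\{l\ge3:T_l\ge T_i\}$, which is binomial with parameters $n-2$ and $\bar F(T_i)$. By the Cauchy-Schwarz inequality and (3.1),
$$E\{(K_1K_2)^{-1/2}\mid T_1,T_2\}\le(n-1)^{-1}\{\bar F(T_1)\bar F(T_2)\}^{-1/2}.$$
Each of the $n(n-1)$ off-diagonal terms thus has mean at most $J_F(\varphi)^2/(n-1)$. $\square$

The remaining lemmas are analytic. By Fourier inversion and the Cauchy-Schwarz inequality, there is a constant $M=M(P,\delta,r)$ such that
$$f(y)+|f'(y)|\le\frac1{2\pi}\int(1+|t|)|\hat f(t)|dt\le M\qquad\text{for all }y\text{ and all }f\in\mathcal F_\delta.\tag{3.3}$$

LEMMA 3.3. *Let $w$ be a bounded Borel function that is continuous at $x$. As $a\to\infty$, uniformly in $f\in\mathcal F_\delta$,*
$$J_F(s_a(x-\cdot))=O(\log a),\qquad\int s_a^2(x-y)w(y)\,dF(y)=\frac a\pi\big(w(x)f(x)+o(1)\big).$$

PROOF. By (3.3), $\bar F(y)\ge\int_0^{f(y)/M}(f(y)-Mu)du=f(y)^2/(2M)$. We use this for $|y-x|\le1$, and $|s_a(x-y)|\le1$ for the other $y$. This gives
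$$J_F(s_a(x-\cdot))\le\sqrt{2M}\int_{-1}^1\min(a,|u|^{-1})\,du+J_F(1)=O(\log a).$$
The second integral in the lemma equals
$$\frac a\pi\int\frac{\sin^2u}{\pi u^2}\,w(x+u/a)f(x+u/a)\,du .$$
Since $\sin^2u/(\pi u^2)$ is a probability density, dominated convergence applies. The convergence is uniform in $f$ by (3.3). $\square$

For a function of the form $\kappa(y)=(2\pi)^{-1}\int e^{-iuy}\hat\kappa(u)du$, put
$$N(\kappa)=\frac1{2\pi}\int e^{\delta|u|^r}|\hat\kappa(u)|du .$$

LEMMA 3.4. *If $N(\kappa)<\infty$ and $f\in\mathcal F_\delta$, then*
$$\|\kappa(x-\cdot)f\|\le N(\kappa)\|f\|.\tag{3.4}$$
*Moreover, $N(s_a)\le ae^{\delta a^r}$ and $N(q)<\infty$.*

PROOF. The Fourier transform of $\kappa(x-\cdot)f$ at $t$ is $(2\pi)^{-1}\int e^{-iux}\hat\kappa(u)\hat f(t+u)du$. Since $|t|^r\le|u|^r+|t+u|^r$, Minkowski's integral inequality gives (3.4). The bound for $N(s_a)$ holds because $\hat s_a$ is the indicator of $[-a,a]$.

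For $q$ we use the standard shift of contour. Consider the triangle in the upper half-plane with base $[-b,b]$ and both base angles equal to $\alpha=\pi/(3+3\beta)$. On it $|\arg(b^2-z^2)|\le\alpha$ for $z\neq\pm b$, so
$$\operatorname{Re}\,(b^2-z^2)^{-\beta}\ge\tfrac12|b^2-z^2|^{-\beta}.$$
Thus $q$ extends analytically to the interior and continuously to the closed triangle. By Cauchy's theorem, $\hat q(t)$ is the integral of $e^{itz}q(z)$ along the two upper sides. On these sides $|b^2-z^2|\le2bv/\sin\alpha$, where $v=\operatorname{Im}z$. Hence there are constants $c_1$ and $c_2\in(0,1]$ such that, for $t>0$,
$$|\hat q(t)|\le c_1\sup_{v>0}\exp\{-tv-c_2v^{-\beta}\}\le c_1\exp\{-c_2t^{\beta/(\beta+1)}\}.$$
For the last step, consider $v\ge t^{-1/(\beta+1)}$ and $v<t^{-1/(\beta+1)}$ separately. As $\hat q$ is even and $\beta/(\beta+1)>r$, we conclude that $N(q)<\infty$. $\square$

## 4. Approximation lemma

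The variance of our estimator will be of order $a_n/n$, so the following bound on the bias is enough.

LEMMA 4.1. *Uniformly in $f\in\mathcal F_\delta$,*
$$\Big(\int\phi_n(x-y)\,dF(y)-f(x)\Big)^2=o(a_n/n).$$

PROOF. Write $a=a_n$ and $g=q(x-\cdot)f$. Then $g(x)=f(x)$, and $\|g\|^2\le N(q)^2P$ by Lemma 3.4. Fourier inversion gives
$$f(x)-\int\phi_n(x-y)\,dF(y)=g(x)-\int s_a(x-y)g(y)\,dy=\frac1{2\pi}\int_{|t|>a}e^{-itx}\hat g(t)\,dt .$$
By the Cauchy-Schwarz inequality, the square of this is at most
$$\frac{\|g\|^2}\pi\int_a^\infty e^{-2\delta t^r}dt=\frac{\|g\|^2}\pi\,ae^{-2\delta a^r}\int_1^\infty e^{-2\delta a^r(u^r-1)}du .$$
Here $e^{-2\delta a^r}\le1/n$ for $n\ge3$, and the last integral tends to zero by dominated convergence. $\square$

## 5. Proofs of theorems

Both proofs use the law of one observation $(Z,\Delta)$, which is
$$\bar G(z-)\,dF(z)\ \text{ on }\{\Delta=1\},\qquad \bar F(z)\,dG(z)\ \text{ on }\{\Delta=0\}.\tag{5.1}$$

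PROOF OF THEOREM 2.1. All estimates below are uniform in $f\in\mathcal F_\delta$. Let $\varphi=\phi_n(x-\cdot)$ and $U_n=U_n(\varphi)$. By (5.1), $E_fU_n=\int\varphi\,dF$. Write
$$\tilde f_n-f(x)=(U_n-E_fU_n)+(\tilde f_n-U_n)+(E_fU_n-f(x)).$$

The square of the third term is $o(a_n/n)$ by Lemma 4.1.

For the second term, note that $|\varphi|\le|s_{a_n}(x-\cdot)|\le a_n$. Lemma 3.2 with $p=\bar G(x+b)$ and Lemma 3.3 give
$$E_f(\tilde f_n-U_n)^2=O\Big(\frac{(\log a_n)^2}n+\frac{a_n^2\log n}{n^2}\Big)=o(a_n/n).$$

The first term is a centred average of independent, identically distributed variables. Let $w(y)=q^2(x-y)/\bar G(y-)$ for $|y-x|<b$, and $w(y)=0$ otherwise. Since $E_fU_n$ is bounded, (5.1) and Lemma 3.3 give
$$n\operatorname{Var}_fU_n=\int s_{a_n}^2(x-y)w(y)\,dF(y)-(E_fU_n)^2=\frac{a_n}\pi\Big(\frac{f(x)}{\bar G(x)}+o(1)\Big).$$

As $f(x)\le M$, the triangle inequality in $L_2$ shows that $nE_f(\tilde f_n-f(x))^2$ has the same expansion. The theorem follows because $a_n\sim(\log n/(2\delta))^{1/r}$. $\square$

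PROOF OF THEOREM 2.2. Fix $f_0\in V$ with $f_0(x)>0$, and fix $\gamma\in(0,1)$. Write $E_0$ for $E_{f_0}$ and set
$$a=\Big(\frac{\gamma\log n}{2\delta}\Big)^{1/r},\qquad\mu=\int s_a(x-y)\,dF_0(y),\qquad\psi(y)=s_a(x-y)-\mu .$$
By Lemma 3.3, both $\mu$ and $J_{F_0}(\psi)$ are $O(\log a)$. Hence $\psi(x)\sim a/\pi$ and $\epsilon_n=n^{-1/2}\sup|\psi|\to0$.

For large $n$, the functions
$$f_\theta=f_0\,(1+\theta\psi),\qquad|\theta|\le n^{-1/2},$$
are probability densities with $\int|f_\theta-f_0|\le\epsilon_n$. By Lemma 3.4,
$$\|f_\theta-f_0\|\le n^{-1/2}(an^{\gamma/2}+|\mu|)\|f_0\|\to0 .$$
Since $\|f_0\|^2<P$ and $V$ is open, all the $f_\theta$ lie in $V$ for large $n$.

By (5.1), the law of $(Z,\Delta)$ under $f_\theta$ has density $1+\theta\ell$ with respect to its law under $f_0$, where
$$\ell(z,1)=\psi(z),\qquad\ell(z,0)=\frac1{\bar F_0(z)}\int_z^\infty\psi\,dF_0\qquad(0/0=0).$$
Clearly $|\theta\ell|\le\epsilon_n$. Also $\bar F_0(z)\ell(z,0)^2\le J_{F_0}(\psi)^2$, because $\bar F_0$ is nonincreasing. So, by Lemma 3.3 with $w(z)=\bar G(z-)$,
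$$E_0\ell^2=\int s_a^2(x-z)\bar G(z-)\,dF_0(z)+O((\log a)^2)=\frac a\pi\big(f_0(x)\bar G(x)+o(1)\big).$$
The Fisher information in one observation is $I(\theta)=E_0\{\ell^2/(1+\theta\ell)\}$, which is at most $E_0\ell^2/(1-\epsilon_n)$.

We finish with the van Trees inequality (Gill and Levit (1995)), and recall its proof in this setting. Take the prior density $\nu(\theta)=\sqrt n\cos^2(\pi\sqrt n\,\theta/2)$ on $|\theta|\le n^{-1/2}$. It vanishes at the endpoints, and $\int\nu'^2/\nu=\pi^2n$. Put $L(\theta)=\nu(\theta)\prod_i(1+\theta\ell(Z_i,\Delta_i))$. For any estimator $\check f_n$ with finite risk at $f_0$,
$$E_0\int(\check f_n-f_\theta(x))L'(\theta)\,d\theta=f_0(x)\psi(x),\qquad E_0\int\frac{L'(\theta)^2}{L(\theta)}\,d\theta=n\int I\nu\,d\theta+\pi^2n .$$
The first identity is integration by parts. The second holds because, for each $\theta$, the scores of the observations are independent and centred. Since $E_0\int(\check f_n-f_\theta(x))^2L\,d\theta\le R_n(\check f_n,V)$, the Cauchy-Schwarz inequality yields
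$$r_n(V)\ge\frac{f_0(x)^2\psi(x)^2}{n\sup_\theta I(\theta)+\pi^2n}\ge\frac a{\pi n}\cdot\frac{f_0(x)^2(1+o(1))}{f_0(x)\bar G(x)+o(1)} .$$
Thus $\liminf n(\log n)^{-1/r}r_n(V)\ge\gamma^{1/r}\sigma^2(f_0)$. Let $\gamma\uparrow1$ and take the supremum over $f_0$. Densities with $f_0(x)=0$ contribute nothing to this supremum. $\square$

*Remark 5.1.* Suppose that $G$ jumps at $x<\tau_G$. Because $\sin^2u/(\pi u^2)$ is even, Lemma 3.3 holds for a function $w$ with one-sided limits at $x$ if $w(x)$ is replaced by their average. The proof of Theorem 2.1 then gives the risk of $\tilde f_n$ with $1/\bar G(x)$ replaced by the strictly smaller number $\frac12\{1/\bar G(x-)+1/\bar G(x)\}$. The inequality of Theorem 2.2 therefore fails at such a point.

## References

Belitser, E. (1998). Efficient estimation of analytic density under random censorship, *Bernoulli*, **4**, 519–543.

Belitser, E. and Levit, B. (2001). Asymptotically local minimax estimation of infinitely smooth density with censored data, *Ann. Inst. Statist. Math.*, **53**, 289–306.

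Blum, J. R. and Susarla, V. (1980). Maximal deviation theory of density and failure rate function estimates based on censored data, *Multivariate Analysis V* (ed. P. R. Krishnaiah), 213–222, North-Holland, New York.

Diehl, S. and Stute, W. (1988). Kernel density and hazard function estimation in the presence of censoring, *J. Multivariate Anal.*, **25**, 299–310.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér-Rao bound, *Bernoulli*, **1**, 59–79.

Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data, arXiv:1903.01991.

Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions, *Math. Methods Statist.*, **5**, 357–368.

Lo, S. H., Mack, Y. P. and Wang, J. L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan-Meier estimator, *Probab. Theory Related Fields*, **80**, 461–473.

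Mauro, D. (1985). A combinatoric approach to the Kaplan-Meier estimator, *Ann. Statist.*, **13**, 142–149.

Mielniczuk, J. (1986). Some asymptotic properties of kernel estimators of a density function in case of censored data, *Ann. Statist.*, **14**, 766–773.

Satten, G. A. and Datta, S. (2001). The Kaplan-Meier estimator as an inverse-probability-of-censoring weighted average, *Amer. Statist.*, **55**, 207–210.

Yang, S. (1992). Some inequalities about the Kaplan-Meier estimator, *Ann. Statist.*, **20**, 535–544.
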